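# Sharp Consistency Thresholds for Mixed Membership Stochastic Blockmodels in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed membership stochastic blockmodel, a node takes a separate community label in each of its interactions. Huang, Liu and Chen (2020) showed that these labels can be estimated consistently in a heterogeneous network with $n$ nodes if $\sqrt n$ nodes are mixed and the edge density satisfies $\rho\gg n^{-1/4}$. We determine how far these conditions can be relaxed in identifiable models with fixed numbers of node types and communities, all of linear size. A continuous criterion whose population version is maximized only at the truth is consistent if $n\rho\to\infty$, the average amount of mixing $\eta$ tends to zero, and the search allows $o(n)$ mixed nodes. None of these three conditions can be weakened in general. For $\rho\to0$, maximum likelihood tolerates fewer mixed nodes, and we find the critical number together with its leading constant. The posterior mode under a symmetric Dirichlet prior needs no restriction on the search. It is consistent whenever $n\rho\to\infty$ and $\eta\to0$, and it attains the minimax rate if also $\rho\to0$.

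**Keywords:** community detection, heterogeneous network, mixed membership model, phase transition, posterior mode, profile likelihood.

## 1 Introduction

Many networks contain nodes of several types, such as authors, papers and conferences, and a node may play different roles toward different neighbors. The mixed membership stochastic blockmodel (MMSB) of Airoldi et al. (2008) describes the second feature by drawing a new label for each node in each pair. Sengupta and Chen (2015) studied blockmodels with several node types.

Huang et al. (2020) combined the two features, and called a method consistent if the fraction of wrongly labeled pairs vanishes. Their Theorem 4.1 gives consistency of a class of Lipschitz criteria when $\lfloor\sqrt n\rfloor$ nodes are mixed and the expected degree grows faster than $n^{3/4}$. Two corollaries treat maximum likelihood and the posterior mode under the same two restrictions.

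Much more is known when every node has a single label. Bickel and Chen (2009) and Zhao et al. (2012) developed the theory of general criteria, and van der Pas and van der Vaart (2018) treated the posterior mode at degrees of larger order than $\log^2n$. Cerqueira and Leonardi (2023) proved consistency of maximum likelihood at any diverging degree, with a lower bound on the candidate community sizes. The optimal error exponent is the Chernoff–Hellinger divergence of Abbe and Sandon (2015); see Zhang and Zhou (2016), Yun and Proutiere (2016) and, for variational EM, Liu et al. (2026).

Work on mixed memberships mostly estimates the membership vectors by spectral methods (Mao et al., 2021; Ke and Wang, 2022; Park and Arroyo, 2026). Cai and Li (2015) treat a few mixed nodes as outliers, and Liu and Moitra (2022) obtain error bounds with an exponential term and a term linear in the fraction of corrupted nodes. These results do not cover optimization over pair-specific labels. There, one node has $n-1$ labels and can use them to record its own edges.

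In this paper, we find the limits of such optimization. The numbers of types and communities are fixed, communities have linear size, and the link probabilities are $\rho$ times a fixed matrix. Under identifiability conditions stated in Section 4, we prove three results. Each assumes only that the expected degree diverges and that the average mixing vanishes, so every node may be mixed in truth. We also show that both assumptions are necessary.

1. Continuous criteria are consistent when the search allows $o(n)$ mixed nodes, and can fail otherwise.
2. For $\rho\to0$, maximum likelihood has a sharp threshold in the number of mixed nodes allowed. It is an explicit constant times $n/\log(1/\rho)$ when $n\rho\gg\log\log n$, and is of smaller order when $n\rho\ll\log\log n$.
3. Under a symmetric Dirichlet prior, the posterior mode over all $K^{n(n-1)}$ assignments is consistent, and is rate optimal for $\rho\to0$. Under a fixed asymmetric prior, it is consistent for $n\rho\gg\log n$ and inconsistent for $n\rho\ll\log n$.

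The first result refines the argument of Bickel and Chen (2009). To our knowledge, the other two have no earlier counterpart for pair-specific labels, although the exponent in their error bounds is the known single-label one.

Section 2 sets up the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses them. All proofs are in the supplementary material that follows.

## 2 The mixed membership stochastic blockmodel

### 2.1 Heterogeneous model

Each node $p\in\{1,\dots,n\}$ has a known type $t(p)\in\{1,\dots,m\}$, and there are $K\ge2$ communities. A *class* is a pair consisting of a type and a community. Let $\mathcal C_i$ be the set of the $K$ classes of type $i$.

Node $p$ has a probability vector $\pi_p$ on $\mathcal C_{t(p)}$. We condition on these vectors, which may depend on $n$. The labels and the adjacency matrix are generated by

$$
z_{pq}\sim\pi_p\quad(p\ne q),\qquad Y_{pq}=Y_{qp}\mid \mathbf z\sim\mathrm{Bernoulli}(\rho S_{z_{pq}z_{qp}})\quad(p<q),
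$$

with independent draws at each stage and $Y_{pp}=0$. Here $\rho=\rho_n\in(0,1]$, and $S$ is a fixed symmetric nonnegative matrix indexed by classes. The edges are then independent, with probabilities $P_{pq}=\rho\,\pi_p^TS\pi_q$. We write

$$
d=n\rho,\qquad \mu=n^2\rho,\qquad \Lambda=\log(1/\rho).
$$

### 2.2 Amount of mixing

Let $\sigma_p$ be a most probable class under $\pi_p$, and put

$$
\eta_p=1-\pi_p(\sigma_p),\qquad \eta=\frac1n\sum_p\eta_p .
$$

If only $\sqrt n$ nodes have nondegenerate $\pi_p$, then $\eta\le n^{-1/2}$. A small $\eta$ is a much weaker requirement. For example, Dirichlet$(\alpha_n,\dots,\alpha_n)$ memberships all have full support, yet $\mathbb E\eta\le(K-1)\alpha_n$.

## 3 Posterior inference and label estimation

### 3.1 Community detection criteria

An *assignment* is an array $\mathbf e=(e_{pq})_{p\ne q}$ with $e_{pq}\in\mathcal C_{t(p)}$. Node $p$ is *pure* in $\mathbf e$ if $e_{pq}$ does not depend on $q$, and *mixed* otherwise. Let $M(\mathbf e)$ be the set of mixed nodes, and let $\mathcal E_s=\{\mathbf e:|M(\mathbf e)|\le s\}$ for an integer $s=s_n\in[0,n]$. We regard $\sigma$ as an element of $\mathcal E_0$.

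For classes $a,b$, define

$$
O_{ab}(\mathbf e)=\sum_{p\ne q}Y_{pq}1\{e_{pq}=a,\ e_{qp}=b\},\qquad N_{ab}(\mathbf e)=\sum_{p\ne q}1\{e_{pq}=a,\ e_{qp}=b\}.
$$

We consider maximizers over $\mathcal E_s$ of criteria

$$
Q(\mathbf e)=F\big(O(\mathbf e)/\mu,\ N(\mathbf e)/n^2\big).
$$

Summing the counts over types gives the form used by Huang et al. (2020). We read their bound of $\lfloor\sqrt n\rfloor$ mixed nodes as applying to the candidates as well as the truth. Without a restriction, the likelihood is maximized by labels that copy $Y$.

### 3.2 Maximum likelihood

For a symmetric matrix $B$ with entries in $[0,1]$, let

$$
\ell(\mathbf e,B)=\sum_{p<q}\big\{Y_{pq}\log B_{e_{pq}e_{qp}}+(1-Y_{pq})\log(1-B_{e_{pq}e_{qp}})\big\},\qquad \ell(\mathbf e)=\max_B\ell(\mathbf e,B).
$$

The maximum is attained at $\hat B_{ab}=O_{ab}/N_{ab}$, with $0/0=0$. Let $\hat{\mathbf e}^{\rm ML}_s$ be any maximizer of $\ell$ over $\mathcal E_s$.

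### 3.3 Posterior mode

Give each node of type $i$ an independent Dirichlet prior with fixed positive parameters $(\alpha_a)_{a\in\mathcal C_i}$. The prior is *symmetric* if $\alpha_a$ depends only on the type of $a$. Let $j_{pa}=\#\{q:e_{pq}=a\}$ and $(x)_j=\Gamma(x+j)/\Gamma(x)$. Integrating out the membership vectors gives

$$
\Pi(\mathbf e)=\prod_p\frac{\prod_{a\in\mathcal C_{t(p)}}(\alpha_a)_{j_{pa}}}{\big(\sum_{a\in\mathcal C_{t(p)}}\alpha_a\big)_{n-1}} .
$$

Let $\hat{\mathbf e}^{\rm B}$ be any maximizer of $\ell(\mathbf e)+\log\Pi(\mathbf e)$ over **all** assignments. This is the label part of the joint posterior mode of $(\mathbf z,B)$ under a uniform prior on $B$. It uses no knowledge of $\rho$, $S$ or $\eta$, and the true memberships need not come from the prior.

## 4 Theoretical properties

A *relabeling* $\tau$ permutes the classes within each type. Define

$$
L_0(\mathbf e,\mathbf z)=\frac{\#\{(p,q):p\ne q,\ (e_{pq},e_{qp})\ne(z_{pq},z_{qp})\}}{n(n-1)},\qquad L(\mathbf e,\mathbf z)=\min_\tau L_0(\tau\mathbf e,\mathbf z).
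$$

An estimator is *consistent* if $\mathbb EL(\hat{\mathbf e},\mathbf z)\to0$. Up to relabeling, this is definition (4.1) of Huang et al. (2020).

**Assumption 4.1.** *For each class $a$, $n^{-1}\#\{p:\sigma_p=a\}\to\nu_a>0$.*

**Assumption 4.2.** *$d\to\infty$ and $\eta\to0$.*

Write $\nu_{\min}=\min_a\nu_a$. Let $\mathcal R$ be the set of nonnegative matrices $R$ with $\sum_aR_{ab}=\nu_b$ and with $R_{ab}=0$ whenever $a$ and $b$ have different types. These are the limiting confusion matrices, and the truth corresponds to $R^*=\mathrm{diag}(\nu)$. Call $R$ *perfect* if it is obtained from $R^*$ by relabeling the rows. With $J$ the matrix of ones, the population version of $Q$ is

$$
G(R)=F(RSR^T,RJR^T).
$$

**Assumption 4.3.** *$F$ is continuous at $(RSR^T,RJR^T)$ for every $R\in\mathcal R$, and every maximizer of $G$ over $\mathcal R$ is perfect.*

**Assumption 4.4.** *Each block $\mathcal C_i\times\mathcal C_j$ of $S$ is either zero or entrywise positive. Rows of $S$ of the same type are distinct. For a fixed $\kappa>0$, $\rho\max_{a,b}S_{ab}\le1-\kappa$.*

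Assumption 4.3 replaces Assumptions 4.5–4.7 of Huang et al. (2020). It requires neither a Lipschitz bound nor additivity over types, and it involves only node-level confusion matrices. Assumption 4.4 allows absent link types, as in a bipartite author–conference network.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, if $s=o(n)$, then every maximizer of $Q$ over $\mathcal E_s$ is consistent. Conversely, there are a model and a linear $F$ satisfying these assumptions for which every maximizer over $\mathcal E_s$ has $\mathbb EL\ge s/(8n)-o(1)$.*

If $R^*$ is the only maximizer of $G$, the proof gives consistency without relabeling.

We next define the quantities that govern the likelihood. Let $\phi(x,y)=x\log(x/y)-x$, with $\phi(0,y)=0$, and let $h(x,y)=\phi(x,y)+y$. Put

$$
G_\ell(R)=\frac12\sum_{a,b}\phi\big((RSR^T)_{ab},(RJR^T)_{ab}\big),
$$

$$
\Delta_i=G_\ell(R^*)-\max\{G_\ell(R):R\in\mathcal R\text{ has a zero row of type }i\},\qquad \lambda_i=\max_{a\in\mathcal C_i}(S\nu)_a .
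$$

Thus $\Delta_i$ is the cost of fitting type $i$ with at most $K-1$ communities. A similar cost appears in the analysis of underfitting by Wang and Bickel (2017). For $\Lambda>1$, let $x_i\ge\lambda_i$ solve $h(x_i,\lambda_i)=(\log\Lambda)/d$, and define

$$
s^*=\frac n\Lambda\,\min_i\frac{\Delta_i}{x_i}. \tag{4.1}
$$

Finally, the Chernoff–Hellinger divergence is

$$
D=\min_{a\ne a'}\max_{0\le\theta\le1}\psi_{aa'}(\theta),\qquad \psi_{aa'}(\theta)=\sum_b\nu_b\big\{(1-\theta)S_{ab}+\theta S_{a'b}-S_{ab}^{1-\theta}S_{a'b}^{\theta}\big\},
$$

where $a$ and $a'$ have the same type. Under Assumption 4.4, all of $\Delta_i$, $\lambda_i$ and $D$ are positive. Below, $c$ and $C$ denote positive constants that do not depend on $n$.

**Theorem 4.2.** *Suppose that Assumptions 4.1, 4.2 and 4.4 hold and $\rho\to0$. Fix $\gamma>0$.*

*(a) If $\gamma<1$ and $s\le\gamma s^*$, then*

$$
\mathbb EL(\hat{\mathbf e}^{\rm ML}_s,\mathbf z)\le C(s/n+\eta)+\exp\{-(1-o(1))Dd\}\to0 .
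$$

*(b) If $\gamma>1$ and $s\ge\gamma s^*$, then $\mathbb P\{L(\hat{\mathbf e}^{\rm ML}_s,\mathbf z)>\nu_{\min}^2/2\}\to1$.*

The error therefore jumps from zero to a positive constant at $s^*$. Above the threshold, it pays to give up a community and use its label only on the edges of $s$ nodes of high degree. Each of these edges adds $\Lambda$ to the log likelihood. Solving for $x_i$ in (4.1) gives

$$
s^*\sim
\begin{cases}
\dfrac{n}{\log(1/\rho)}\,\min_i\dfrac{\Delta_i}{\lambda_i}, & d\gg\log\log n,\\[3mm]
\dfrac{n}{\log n}\,\dfrac{\log v}{v}\,\min_i\Delta_i, & v:=(\log\log n)/d\to\infty .
\end{cases}
$$

For one type and two equal communities with $S_{11}=S_{22}=3$ and $S_{12}=1$, the constant in the first line is $\frac18\log(27/16)\approx0.065$.

The next theorem shows that the Dirichlet prior removes this threshold.

**Theorem 4.3.** *Suppose that Assumptions 4.1, 4.2 and 4.4 hold.*

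*(a) If the prior is symmetric, or if $d/\log n\to\infty$, then $\hat{\mathbf e}^{\rm B}$ is consistent.*

*(b) If, in addition to the condition in (a), $\rho\to0$, then $\hat{\mathbf e}^{\rm B}$ has no mixed node with probability tending to one, and*

$$
\mathbb EL(\hat{\mathbf e}^{\rm B},\mathbf z)\le C\eta+\exp\{-(1-o(1))Dd\}.
$$

*(c) If the prior is not symmetric and $d=o(\log n)$, then $\mathbb P\{L(\hat{\mathbf e}^{\rm B},\mathbf z)>\nu_{\min}^2/2\}\to1$.*

Our last result applies to arbitrary estimators.

**Theorem 4.4.** *Suppose that Assumption 4.4 holds.*

*(a) Under Assumption 4.1, every estimator, even one that knows all $\pi_p$ and $\rho S$, has $\mathbb EL\ge c\eta-\exp(-cn^2)$ for large $n$.*

*(b) For every estimator, there are memberships satisfying Assumption 4.1, with $\eta=0$, for which*

- *$\liminf\mathbb EL>0$ if $d=O(1)$;*
- *$\mathbb EL\ge\exp\{-(1+o(1))Dd\}$ if $d\to\infty$ and $\rho\to0$.*

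Hence neither part of Assumption 4.2 can be dropped for any method. The bound in Theorem 4.3(b) is also minimax, up to the constant multiplying $\eta$ and the $o(1)$ in the exponent. Part (b) of Theorem 4.4 is a heterogeneous version of the known single-label bounds, included for completeness.

## 5 Discussion

With $\sqrt n$ mixed nodes and a fairly dense graph, general criteria, maximum likelihood and the posterior mode are all consistent. The results above separate them. Continuous criteria tolerate $o(n)$ mixed nodes in the search, the sparse likelihood tolerates $s^*$, and the posterior mode under a symmetric prior needs no limit.

In the sparse setting of Theorem 4.3(b), the posterior mode is rate optimal although it reports no mixed node. It should therefore not be used to decide which nodes overlap. This agrees with the empirical finding of Peixoto (2015) that description length criteria for half-edge labels often prefer nonoverlapping groups.

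Our theorems concern global maximizers and make no claim about the variational algorithm. They leave open the window $s\sim s^*$, asymmetric priors at $d\asymp\log n$, and growing $K$ or $m$.

## Supplementary Material

### S.1 Preliminaries

Assumptions 4.1 and 4.2 are in force in Sections S.1–S.4. An event holds *with overwhelming probability* (w.o.p.) if, for each fixed $A$, its complement has probability at most $\exp(-Ad)$ for large $n$.

If a bound with tolerance $\epsilon$ holds w.o.p. for each fixed $\epsilon>0$, then by a diagonal argument it holds w.o.p. for some deterministic $\epsilon_n\to0$. This is the meaning of $o(\cdot)$ in such statements. To prove a limit uniformly on these events, we may take an arbitrary sequence of graphs from them and pass to subsequences. The same conventions apply to events of probability tending to one.

The definition of $\eta_p$ gives

$$
|P_{pq}-\rho S_{\sigma_p\sigma_q}|\le C\rho(\eta_p+\eta_q),\qquad \mathbb EL_0(\sigma,\mathbf z)\le2\eta. \tag{S.1}
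$$

The loss $L$ satisfies the triangle inequality. If $X$ is a sum of independent Bernoulli variables and $x\ge y\ge\mathbb EX$, Chernoff's bound states that

$$
\mathbb P(X\ge x)\le\exp\{-h(x,y)\}\le(\mathrm ey/x)^x. \tag{S.2}
$$

Write $Y(U,V)=\sum_{p\in U,q\in V}Y_{pq}$, and let $\deg p$ be the degree of $p$.

**Lemma S.1.** *Fix a sequence $\delta_n\to0$. W.o.p., uniformly over nonempty node sets $U,V$:*

*(a) $Y(U,V)=\rho\sum_{p\in U,q\in V}S_{\sigma_p\sigma_q}+o(\mu)$;*

*(b) $Y(U,V)\log_+\{Y(U,V)/(C\rho|U||V|)\}=o(\mu)$;*

*(c) $Y(U,U)\le o(d)|U|$ if $|U|\le\delta_nn$;*

*(d) $\max_p\deg p=o(n)$ if $\rho\to0$.*

*Proof.* (a) By Bernstein's inequality, $Y(U,V)$ deviates from its mean by $\epsilon\mu$ with probability at most $2\exp(-c\epsilon^2\mu)$. There are at most $4^n$ pairs of sets, and $\mu\gg n+d$. By (S.1), the mean differs from the stated sum by $O(\mu\eta+d)$.

(b) Let $X$ count the edges with one end in $U$ and the other in $V$. Then $Y(U,V)\le2X$ and $\mathbb EX\le y:=\rho|U||V|(1+\max S_{ab})$. By (S.2), the event $X\log_+\{X/(\mathrm ey)\}\ge\epsilon\mu$ has probability at most $\exp(-\epsilon\mu)$. Take the same union bound.

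(c) By (S.2), the probability that some set of size $u\le\delta_nn$ spans at least $\epsilon du$ edges is at most

$$
\sum_{1\le u\le\delta_nn}\Big\{\frac{\mathrm en}{u}\Big(\frac{Cu}{\epsilon n}\Big)^{\epsilon d}\Big\}^u\le\sum_{u\ge1}\Big\{\frac{\mathrm eC}{\epsilon}\Big(\frac{C\delta_n}{\epsilon}\Big)^{\epsilon d-1}\Big\}^u .
$$

This is eventually smaller than $\exp(-Ad)$ for every $A$.

(d) By (S.2), $\mathbb P(\max_p\deg p\ge\epsilon n)\le n(C\rho/\epsilon)^{\epsilon n}\le\exp(-n)$ for large $n$, and $n\gg d$. ∎

Let $A_a(\mathbf e)$ be the set of pure nodes with label $a$, and put

$$
R_{ab}(\mathbf e)=n^{-1}\#\{p\in A_a(\mathbf e):\sigma_p=b\}.
$$

By Lemma S.1(a), any $o(n)$ nodes meet only $o(\mu)$ edges. Apply the same lemma to the sets $A_a,A_b$. If $|M(\mathbf e)|=o(n)$ and $R(\mathbf e)\to R$, we find that $R\in\mathcal R$ and

$$
O(\mathbf e)/\mu\to RSR^T,\qquad N(\mathbf e)/n^2\to RJR^T. \tag{S.3}
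$$

These limits are unchanged if we delete the pairs that meet any $o(n)$ nodes. If $R$ is perfect, then $L(\mathbf e,\sigma)\to0$.

### S.2 Proof of Theorem 4.1

Work on the event of Lemma S.1, and take maximizers $\hat{\mathbf e}$ with $R(\hat{\mathbf e})\to R$. By (S.3), $Q(\hat{\mathbf e})\to G(R)$. Some perfect matrix maximizes $G$, so $Q(\tau\sigma)\to\max G$ for some relabeling $\tau$. Since $\tau\sigma\in\mathcal E_s$, the matrix $R$ maximizes $G$ and is therefore perfect. Thus $L(\hat{\mathbf e},\sigma)=o(1)$ w.o.p., and (S.1) gives consistency.

For the converse, take $m=1$, $K=2$, $\nu=(1/2,1/2)$, $\eta=0$ and $\rho\le1/4$. Let $S_{11}=S_{22}=3$, $S_{12}=1$ and $F(x,y)=\sum_a(x_{aa}-2y_{aa})$. Then $G(R)=2(R_{11}-R_{12})^2$, so Assumption 4.3 holds. Also

$$
\mu Q(\mathbf e)=\sum_{p\ne q}(Y_{pq}-2\rho)1\{e_{pq}=e_{qp}\}.
$$

Given a maximizer $\hat{\mathbf e}$, enlarge $M(\hat{\mathbf e})$ to a set $M$ of size $s$. Any label of a node $p\in M$ can be changed without leaving $\mathcal E_s$. Hence $\hat e_{pq}\ne\hat e_{qp}$ whenever $p\in M$ and $Y_{pq}=0$. If also $\sigma_p=\sigma_q$, this pair is wrong under every relabeling. By Lemma S.1(a), there are at least $(1-3\rho)sn/2-o(n^2)$ such ordered pairs, and $1-3\rho\ge1/4$. ∎

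### S.3 Proof of Theorem 4.2

Assumption 4.4 is in force from now on.

**Lemma S.2.** *Let $R\in\mathcal R$. Suppose that for each $(a,b)$, the entry $S_{a'b'}$ is constant over all $(a',b')$ with $R_{aa'}R_{bb'}>0$. Then $R$ is perfect. Moreover, the maximizers of $G_\ell$ are exactly the perfect matrices, and $\Delta_i>0$.*

*Proof.* Suppose $R_{aa'}>0$ and $R_{aa''}>0$. Every column $b'$ has a positive entry $R_{bb'}$, so $S_{a'b'}=S_{a''b'}$ for all $b'$. Hence $a'=a''$. Each row thus has at most one positive entry and each column at least one, so $R$ is perfect.

Put $\bar S_{ab}=(RSR^T)_{ab}/(RJR^T)_{ab}$ when rows $a,b$ are nonzero. Expanding $h$ gives

$$
G_\ell(R^*)-G_\ell(R)=\frac12\sum_{a,b,a',b'}R_{aa'}R_{bb'}\,h(S_{a'b'},\bar S_{ab})\ge0 .
$$

By the first part, equality holds exactly for perfect $R$. Finally, $G_\ell$ is continuous on $\mathcal R$, and the matrices with a zero row form a compact set containing no perfect matrix. ∎

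The next lemma turns consistency into a rate. It combines a one-node test with the sparsity of small subgraphs, a standard device in the single-label theory (see Yun and Proutiere, 2016).

**Lemma S.3.** *Let $\rho\to0$ and $s=o(n)$. Suppose that w.o.p., after relabeling, $\hat{\mathbf e}\in\mathcal E_s$, $R(\hat{\mathbf e})=R^*+o(1)$, and moving one pure node to another class never increases $\ell$ by more than $o(d)$. Then*

$$
\mathbb EL(\hat{\mathbf e},\mathbf z)\le C(s/n+\eta)+\exp\{-(1-o(1))Dd\}.
$$

*Proof.* By (S.3), $\hat B=\rho(S+o(1))$, and $\hat B$ vanishes on the zero blocks. For $a=\sigma_p$ and another class $a'$ of the same type, define

$$
T_p(a')=\sum_{q\ne p}\Big\{Y_{pq}\log\frac{S_{a'\sigma_q}}{S_{a\sigma_q}}-\rho(S_{a'\sigma_q}-S_{a\sigma_q})\Big\},
$$

omitting the zero blocks. Let $W$ be the set of pure nodes $p$ of $\hat{\mathbf e}$ whose label is not $\sigma_p$. Put $U=W\cup M(\hat{\mathbf e})$, so that $|U|=o(n)$.

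Let $p\in W$ have label $a'$, and let $\mathbf e'$ move it to $\sigma_p$. Expanding the logarithms, and using $\hat e_{qp}=\sigma_q$ for $q\notin U$, we get

$$
-o(d)\le\ell(\hat{\mathbf e},\hat B)-\ell(\mathbf e',\hat B)\le T_p(a')+CY(\{p\},U)+o(\deg p+d).
$$

Together with Lemma S.1(c), this gives a deterministic $\xi_n\to0$ such that, w.o.p.,

$$
T_p(a')+CY(\{p\},U)\ge-\xi_n(\deg p+d)\quad(p\in W),\qquad Y(U,U)\le\xi_nd|U| .
$$

Let $Z$ be the set of all nodes with $T_p(a')\ge-2\sqrt{\xi_n}(\deg p+d)$ for some $a'\ne\sigma_p$. Each $p\in W\setminus Z$ has $CY(\{p\},U)\ge\sqrt{\xi_n}\,d$. Summing over these nodes gives $|W\setminus Z|\le C\sqrt{\xi_n}(|W|+s)$. Hence $|W|\le2|Z|+s$ for large $n$.

For $\theta\in[0,1]$, Markov's inequality, the bound $1+x\le\mathrm e^x$ and (S.1) give

$$
\mathbb P\{T_p(a')\ge-2\sqrt{\xi_n}(\deg p+d)\}\le\exp\{-d(\psi_{aa'}(\theta)-C\eta_p-o(1))\},
$$

uniformly in $p$. Optimize over $\theta$. For some $D_n\to D$,

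$$
\mathbb P(p\in Z)\le K\min\{1,\mathrm e^{-d(D_n-C\eta_p)}\}\le K\big(\mathrm e^{-dD_n}+C\eta_p/D_n\big).
$$

The last step uses convexity in $\eta_p$ on $[0,D_n/C]$. Finally, $L(\hat{\mathbf e},\mathbf z)\le2|U|/n+L_0(\sigma,\mathbf z)$ w.o.p. Take expectations and use (S.1). ∎

For the rest of this section, $\rho\to0$. Let $\iota(U)$ be the number of edges with at least one end in $U$.

**Lemma S.4.** *Fix $\gamma>0$ and a type $i$, and let $u=\lfloor\gamma s^*\rfloor$.*

*(a) W.o.p., $\iota(U)\le(1+o(1))udx_i$ for every set $U$ of at most $u$ nodes, all satisfying $\lambda_{t(p)}\le\lambda_i$.*

*(b) With probability tending to one, some set $U$ of $u$ nodes of type $i$ has $\iota(U)\ge(1-o(1))udx_i$.*

*Proof.* Since $h(x,\lambda)\ge x$ for $x\ge\mathrm e^2\lambda$, every type $j$ has $\lambda_j\le x_j\le C+(\log\Lambda)/d$. Also $\Lambda\le\log n$ and $\rho\Lambda\to0$. Therefore

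$$
u\to\infty,\qquad u=O(n/\Lambda),\qquad \log(\mathrm en/u)\sim\log\Lambda,\qquad u\log\Lambda\ge cn/\Lambda\gg d .
$$

(a) Fix $\epsilon>0$. Since $n^{-1}\sum_q\pi_q\to\nu$, we have $\mathbb E\iota(U)\le(1+\epsilon)ud\lambda_i$ for large $n$. By (S.2) and the homogeneity of $h$,

$$
\mathbb P\{\iota(U)\ge(1+\epsilon)udx_i\}\le\exp\{-(1+\epsilon)u\log\Lambda\}.
$$

There are at most $(\mathrm en/u)^u=\exp\{(1+o(1))u\log\Lambda\}$ sets, so a union bound applies.

(b) Fix $\epsilon\in(0,1/2)$, and let $a\in\mathcal C_i$ attain $\lambda_i$. Choose a deterministic set $V$ of $\lfloor\delta n\rfloor$ nodes with $\sigma_p=a$ and $\eta_p\le\delta$. The variables $X_p=Y(\{p\},V^c)$, $p\in V$, are independent. For a small fixed $\delta$, their means are eventually at least $y=(1-\epsilon)d\lambda_i$. Passing to subsequences leaves two cases.

If $d/\log\Lambda\to\infty$, then $x_i\to\lambda_i$. Chebyshev's inequality gives $\mathbb P\{X_p\ge(1-2\epsilon)dx_i\}\to1$.

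If $d=O(\log\Lambda)$, we use the inequality of Le Cam (1960): the total variation distance between $X_p$ and a Poisson variable with the same mean is at most $\sum_qP_{pq}^2$. This is $O(d^2/n)=o(1/\Lambda)$. Let $k=\lceil(1-\epsilon)dx_i\rceil=O(\log\Lambda)$. By Stirling's formula, a Poisson variable with mean $y$ equals $k$ with probability

$$
\exp\{-h(k,y)-O(\log k)\}=\Lambda^{-1+\epsilon+o(1)}.
$$

Poisson upper tails increase with the mean, so $\mathbb P(X_p\ge k)\ge\Lambda^{-1+\epsilon/2}$ for large $n$.

In both cases, the number of $p\in V$ with $X_p\ge(1-2\epsilon)dx_i$ is a sum of independent indicators whose mean is of larger order than $n/\Lambda$. It exceeds $u$ with probability tending to one. Take $u$ of these nodes. The edges counted by their $X_p$ are distinct. ∎

Adding $\Lambda$ times the number of edges to $\ell$ does not change its maximizers. The result is

$$
\tilde\ell(\mathbf e)=\frac12\sum_{a,b}\Phi(O_{ab},N_{ab}),\qquad \Phi(X,N)=\max_{0\le\beta\le1}\{X\log(\beta/\rho)+(N-X)\log(1-\beta)\}.
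$$

As a maximum of linear functions, $\Phi$ is subadditive. It also satisfies

$$
\Phi(X,N)\le X\log\frac X{\rho N}\le X\Lambda,\qquad \Phi(X,X)=X\Lambda. \tag{S.4}
$$

If $X/\mu\to x$ and $N/n^2\to y>0$, then $\Phi(X,N)/\mu\to\phi(x,y)$. Call each ordered pair of classes a *cell*. The next lemma handles cells with few pairs, where this limit does not apply.

**Lemma S.5.** *On the event of Lemma S.1, suppose $|M(\mathbf e)|=o(n)$ and $R(\mathbf e)\to R$. Let $I$ be the set of types with a zero row in $R$, and let $M_I$ be the set of mixed nodes whose type is in $I$. Then*

$$
\tilde\ell(\mathbf e)\le\mu G_\ell(R)+\Lambda\,\iota(M_I)+o(\mu).
$$

*Proof.* Split the pairs according to whether they meet $M_I$, and use subadditivity. By (S.4), the pairs meeting $M_I$ contribute at most $\Lambda\iota(M_I)$. Let $O',N'$ be the counts of the other pairs. By (S.3), the cells whose two classes have nonzero rows contribute $\mu G_\ell(R)+o(\mu)$.

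Now let row $a$ be zero. Outside $M_I$, label $a$ is used only by $U=A_a(\mathbf e)$, and $|U|=o(n)$. Let $V=A_b(\mathbf e)$ if row $b$ is zero, and let $V$ be the set of all nodes otherwise. Then $O'_{ab}\le Y(U,V)=o(\mu)$.

In either case $|A_b(\mathbf e)|\ge c|V|$, where $c$ depends on $R$. So $N'_{ab}\ge c|U||V|/2$ unless the cell is empty. By (S.4) and Lemma S.1(b),

$$
\Phi(O'_{ab},N'_{ab})\le Y(U,V)\log_+\frac{Y(U,V)}{C\rho|U||V|}+O(Y(U,V))=o(\mu).\qquad∎
$$

*Proof of part (a).* Work on the events of Lemmas S.1 and S.4(a), and take maximizers with $R(\hat{\mathbf e})\to R$. We have

$$
\tilde\ell(\hat{\mathbf e})\ge\tilde\ell(\sigma)=\mu G_\ell(R^*)+o(\mu).
$$

Suppose $I\ne\emptyset$, and choose $i\in I$ with the largest $\lambda_i$. Then $G_\ell(R)\le G_\ell(R^*)-\Delta_i$. Lemma S.4(a) and (4.1) give $\Lambda\iota(M_I)\le(\gamma+o(1))\Delta_i\mu$. As $\gamma<1$, this contradicts Lemma S.5.

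Hence $I=\emptyset$, and Lemma S.5 gives $G_\ell(R)\ge G_\ell(R^*)$. By Lemma S.2, $R$ is perfect. Moving a pure node does not leave $\mathcal E_s$, so Lemma S.3 applies. ∎

*Proof of part (b).* Passing to subsequences, assume that a fixed $i$ attains the minimum in (4.1), and that $s/s^*$ either is bounded or tends to infinity. Let $R$ attain the maximum defining $\Delta_i$, with zero row $a_0\in\mathcal C_i$. Choose pure assignments whose confusion matrices tend to $R$ and which use no class with a zero row.

Fix $\gamma'>0$ such that $s\ge\gamma's^*$ for large $n$, and take $U$ from Lemma S.4(b) for this $\gamma'$. Change $e_{pq}$ to $a_0$ whenever $p\in U$ and $Y_{pq}=1$. The new assignment lies in $\mathcal E_s$. The cells involving $a_0$ contain exactly the edges meeting $U$, and no other pairs. By (S.3) and (S.4), with probability tending to one,

$$
\max_{\mathcal E_s}\tilde\ell\ge\mu G_\ell(R)+\Lambda\iota(U)-o(\mu)\ge\mu\{G_\ell(R^*)+(\gamma'-1)\Delta_i-o(1)\}. \tag{S.5}
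$$

By (S.1), we may also assume $L_0(\sigma,\mathbf z)=o(1)$. Every $\mathbf e$ with $L(\mathbf e,\mathbf z)\le\nu_{\min}^2/2$ then satisfies

$$
\min_{a,b}N_{ab}(\mathbf e)\ge\nu_{\min}^2n^2/3,\qquad\text{and hence}\qquad\tilde\ell(\mathbf e)\le C\mu \tag{S.6}
$$

by (S.4). If $s/s^*\to\infty$, take $\gamma'$ large in (S.5). No such $\mathbf e$ can then be a maximizer.

If $s/s^*$ is bounded, then $s=o(n)$. By (S.3) and (S.6), the limiting confusion matrices of such $\mathbf e\in\mathcal E_s$ have no zero row. Lemmas S.2 and S.5 give $\tilde\ell(\mathbf e)\le\mu G_\ell(R^*)+o(\mu)$. This is smaller than (S.5) with $\gamma'=\gamma$. ∎

### S.4 Proof of Theorem 4.3

Write $n'=n-1$. For an assignment $\mathbf e$, let $\bar e_p$ be a most frequent label of node $p$, and let $\bar{\mathbf e}$ be the corresponding pure assignment. Put

$$
r_p=n'-j_{p\bar e_p},\qquad \hat\pi_{pa}=j_{pa}/n',\qquad H_p=-\sum_aj_{pa}\log\hat\pi_{pa},
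$$

$$
w_p=\log(\alpha_{\bar e_p})_{n'}-\sum_a\log(\alpha_a)_{j_{pa}} .
$$

Setting all labels of $p$ to $\bar e_p$ increases $\log\Pi$ by $w_p$. In particular, $\log\Pi(\mathbf e)=\log\Pi(\bar{\mathbf e})-\sum_pw_p$, and $w_p=0$ if $r_p=0$.

**Lemma S.6.** *We have $|w_p-H_p|\le C\log(2+r_p)$. For large $n$ and every $r_p\ge1$, also $w_p\ge\frac14r_p\log(\mathrm en'/r_p)$.*

*Proof.* By Stirling's formula, uniformly in $j\ge0$,

$$
\log(\alpha)_j=j\log j-j+(\alpha-\tfrac12)\log(j+1)+O(1). \tag{S.7}
$$

The largest count is at least $n'/K$, and the others are at most $r_p$. This gives the first claim.

The minority terms of $H_p$ sum to at least $r_p\log(n'/r_p)$. Also $H_p\ge n'\log\{n'/(n'-r_p)\}\ge r_p$. Averaging gives $H_p\ge\frac12r_p\log(\mathrm en'/r_p)$. Finally, $\log(2+r)=o(r\log(\mathrm en'/r))$ uniformly in $1\le r\le n'$, as one sees by separating $r\le\sqrt n$ from $r>\sqrt n$. ∎

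*Proof of part (a).* Let $\mathbf e=\hat{\mathbf e}^{\rm B}$, with fitted matrix $\hat B$. Moving one pure node leaves $\log\Pi$ unchanged under a symmetric prior, and changes it by $O(\log n)$ in general. Under either hypothesis, the change is $o(d)$. Comparing $\mathbf e$ with $\sigma$ therefore gives

$$
\ell(\mathbf e)-\sum_pw_p\ge\ell(\sigma)-o(\mu). \tag{S.8}
$$

*Step 1: the fitted parameters lie in a small set.* Evaluate $\ell(\sigma,B)$ at the constant matrix $\rho/2$. By Lemma S.1(a), $\ell(\sigma)\ge-C\mu\log(\mathrm e/\rho)$ w.o.p. Since $\ell(\mathbf e)\le0$, we get $\sum_pw_p\le C\mu\log(\mathrm e/\rho)$. For $1\le r\le n'$,

$$
\log(\mathrm e/\rho)\le\log(\mathrm en')\le(1+\log r)\log(\mathrm en'/r)\le2\sqrt r\,\log(\mathrm en'/r).
$$

Lemma S.6 now gives $\sum_p\sqrt{r_p}\le C\mu$. By Jensen's inequality,

$$
\sum_p\log(1+r_p)\le2\sum_p\log(1+\sqrt{r_p})\le2n\log(1+Cd)=o(\mu). \tag{S.9}
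$$

At most $K(1+r)^{K-1}$ count vectors have a given value of $r$. The sum of $(1+r)^{-K-1}$ over the count vectors of one node is thus at most $2K$. Consequently, the number of arrays $(j_{pa})$ satisfying (S.9) is at most

$$
(2K)^n(1+Cd)^{2(K+1)n}=\exp\{o(\mu)\}.
$$

The matrix $\hat B$ takes at most $n^C$ values. Hence, w.o.p., $(\hat\pi,\hat B)$ lies in a deterministic set $\mathcal F$ of size $\exp\{o(\mu)\}$.

*Step 2: an affinity bound.* We use the Hellinger argument for penalized likelihood (Barron and Cover, 1991), with a maximum over labels in place of their sum. For $(\pi',B)\in\mathcal F$ and $y\in\{0,1\}$, let

$$
f_{pq}(y)=\max_{a,b}\ \pi'_{pa}\pi'_{qb}B_{ab}^y(1-B_{ab})^{1-y},\qquad \delta_{pq}=1-f_{pq}(0)-f_{pq}(1).
$$

Let $f(Y)=\prod_{p<q}f_{pq}(Y_{pq})$, and let $\hat f$ correspond to $(\hat\pi,\hat B)$. Write $P(Y)$ for the true probability of $Y$, and $P^0(Y)$ for its probability when the edge probabilities are $\rho S_{\sigma_p\sigma_q}$.

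Since $\exp(-H_p)=\prod_{q\ne p}\hat\pi_{p,e_{pq}}$, Lemma S.6, (S.8) and (S.9) yield

$$
\log\hat f(Y)\ge\ell(\mathbf e)-\sum_pH_p\ge\log P^0(Y)-o(\mu).
$$

By (S.1) and Assumption 4.4, the chi-square divergence of $P$ from $P^0$ on the pair $\{p,q\}$ is at most $C\rho(\eta_p+\eta_q)$. Hence $\mathbb E\{P(Y)/P^0(Y)\}\le\exp(C\eta\mu)$. Markov's inequality now shows that, w.o.p.,

$$
\log\hat f(Y)\ge\log P(Y)-o(\mu). \tag{S.10}
$$

For a fixed element of $\mathcal F$, set

$$
\mathcal H(f)=\sum_{p<q}\Big\{\delta_{pq}+\big(\sqrt{f_{pq}(1)}-\sqrt{P_{pq}}\big)^2\Big\}.
$$

Apply $2\sqrt{xy}=x+y-(\sqrt x-\sqrt y)^2$ to each pair and use independence. This gives $\mathbb E\sqrt{f(Y)/P(Y)}\le\exp\{-\mathcal H(f)/2\}$. If $\mathcal H(f)\ge2\epsilon\mu$, then

$$
\mathbb P\{\log f(Y)\ge\log P(Y)-\epsilon\mu\}\le\exp(-\epsilon\mu/2).
$$

A union bound over $\mathcal F$, together with (S.10), shows that w.o.p.

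$$
\mathcal H(\hat f)=o(\mu). \tag{S.11}
$$

*Step 3: the fitted memberships are nearly pure.* From here on, $\delta_{pq}$ refers to $\hat f$. Let $u_p=r_p/n'$. The two maxima defining $\hat f_{pq}(0)$ and $\hat f_{pq}(1)$ use at most two label pairs. Their sum is at most the mass that $\hat\pi_p\otimes\hat\pi_q$ gives to the set of those pairs.

Let $a_p$ be a second most frequent label of $p$. The three distinct label pairs

$$
(\bar e_p,\bar e_q),\qquad(a_p,\bar e_q),\qquad(\bar e_p,a_q)
$$

each have mass at least $\min(u_p,u_q)/K^2$. At least one of them is unused, so

$$
\delta_{pq}\ge K^{-2}\min(u_p,u_q).
$$

Choose $\epsilon_n\to0$ such that $\mathcal H(\hat f)\le\epsilon_n^2\mu$, and let $V=\{p:u_p>\epsilon_n\rho\}$. Then $\binom{|V|}2\le K^2\epsilon_nn^2$, so $|V|=o(n)$. In particular,

$$
L_0(\mathbf e,\bar{\mathbf e})\le\frac2n\sum_pu_p=o(1).
$$

*Step 4: the majority labels are correct.* For $p,q\notin V$, the label pair $(\bar e_p,\bar e_q)$ has mass at least $1-2\epsilon_n\rho$. Therefore $|\hat f_{pq}(1)-\hat B_{\bar e_p\bar e_q}|\le2\epsilon_n\rho$. Using $(\sqrt x-\sqrt y)^2\le|x-y|$, (S.1) and (S.11), we obtain

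$$
\sum_{p<q,\ p,q\notin V}\Big(\sqrt{\hat B_{\bar e_p\bar e_q}/\rho}-\sqrt{S_{\sigma_p\sigma_q}}\Big)^2=o(n^2).
$$

Take a subsequence with $R(\bar{\mathbf e})\to R$. The display forces $\hat B_{ab}/\rho\to S_{a'b'}$ whenever $R_{aa'}R_{bb'}>0$. By Lemma S.2, $R$ is perfect. Thus, w.o.p. and after relabeling,

$$
R(\bar{\mathbf e})=R^*+o(1),\qquad\hat B=\rho(S+o(1)). \tag{S.12}
$$

Together with Step 3 and (S.1), this proves consistency. ∎

*Proof of part (b).* Work on the events above and on that of Lemma S.1(d). Suppose $r_p\ge1$, and set all labels of $p$ to $\bar e_p$.

By (S.12), $\hat B$ lies between $c\rho$ and $C\rho$ on the positive blocks. The zero blocks contain no edges and have $\hat B=0$. So $\ell(\cdot,\hat B)$ decreases by at most $C\min(r_p,\deg p)+C\rho r_p$, while $\log\Pi$ increases by $w_p$. Optimality and Lemma S.6 give

$$
\tfrac14\log(\mathrm en'/r_p)\le C\min\{1,(\deg p)/r_p\}+C\rho .
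$$

The right side is bounded, so $r_p\ge cn$. But then the right side is $o(1)$ by Lemma S.1(d), while the left side is at least $1/4$. Hence w.o.p. every node is pure.

Moving a pure node changes $\log\Pi$ by $o(d)$, so it cannot increase $\ell$ by more than $o(d)$. Lemma S.3 with $s=0$ gives the rate. ∎

*Proof of part (c).* Here $\rho\to0$. Let $\mathbf e^*$ put all nodes of each type in a class with the largest $\alpha_a$ for that type. Taking $B$ constant and equal to $\rho$ shows that $\tilde\ell(\mathbf e^*)\ge-C\mu$.

Work on the event of Lemma S.1 and on the event $L_0(\sigma,\mathbf z)=o(1)$. Suppose $L(\mathbf e,\mathbf z)\le\nu_{\min}^2/2$. By (S.6), $\tilde\ell(\mathbf e)\le C\mu$.

After relabeling, a node with $\bar e_p\ne\sigma_p$ has at least half of its labels different from $\sigma_p$. There are thus at most $(\nu_{\min}^2+o(1))n$ such nodes. As $\nu_{\min}\le1/2$, every class is the majority label of at least $cn$ nodes. This includes a class whose parameter is not the largest of its type. By Lemma S.6 and (S.7),

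$$
\log\Pi(\mathbf e)\le\log\Pi(\bar{\mathbf e})\le\log\Pi(\mathbf e^*)-cn\log n .
$$

Since $\mu=o(n\log n)$, the assignment $\mathbf e$ is not a posterior mode. ∎

### S.5 Proof of Theorem 4.4

Let $\mathbf z'$ be a conditionally independent copy of $\mathbf z$ given $Y$. By the triangle inequality, every estimator satisfies

$$
\mathbb EL(\hat{\mathbf e},\mathbf z)\ge\tfrac12\mathbb EL(\mathbf z,\mathbf z'). \tag{S.13}
$$

(a) The tuples $(z_{pq},z_{qp},z'_{pq},z'_{qp},Y_{pq})$, $p<q$, are independent. If $\sigma_p=a$, Jensen's inequality gives $\mathbb P(z_{pq}=z'_{pq}=a)\ge K^{-2}$. A nontrivial relabeling moves some class. By Hoeffding's inequality, $L_0(\tau\mathbf z,\mathbf z')\ge c$ for all $\tau\ne\mathrm{id}$, outside an event of probability at most $\exp(-cn^2)$. Off that event, $L(\mathbf z,\mathbf z')\ge cL_0(\mathbf z,\mathbf z')$. Moreover,

$$
\mathbb P(z_{pq}\ne z'_{pq})\ge\sum_{a\ne a'}\mathbb P(z_{pq}=a,Y_{pq}=0)\,\mathbb P(z_{pq}=a',Y_{pq}=0)\ge\kappa^2(1-\|\pi_p\|_2^2)\ge\kappa^2\eta_p .
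$$

Thus $\mathbb EL_0(\mathbf z,\mathbf z')\ge\kappa^2\eta$, and (S.13) proves the claim.

(b) We reduce to a test on one node, as in Zhang and Zhou (2016). Let $a,a'$ attain $D$, and start from pure memberships satisfying Assumption 4.1. Select $k$ nodes from each of these two classes, where $k=\lfloor\nu_{\min}n/2\rfloor$ if $d=O(1)$, and $k=\lceil n/d\rceil$ if $d\to\infty$. Redraw their classes independently and uniformly from $\{a,a'\}$.

Apply (S.13) under this prior. The two copies agree on the unselected nodes, so

$$
L(\mathbf z,\mathbf z')\ge cn^{-1}\#\{p:\sigma_p\ne\sigma'_p\}.
$$

For a selected node, let $\omega=\mathbb P(\sigma_p=a\mid Y)$. Then

$$
\mathbb P(\sigma_p\ne\sigma'_p)=2\,\mathbb E\,\omega(1-\omega)\ge\mathbb E\min(\omega,1-\omega).
$$

The right side is the Bayes error for $\sigma_p$, which can only decrease when the other classes are revealed. Given those classes, the Bayes error is at least half the smaller of the probabilities that the two hypotheses give to any one event.

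If $d=O(1)$, take the event that $p$ is isolated. Both probabilities are bounded below, and hence so is the Bayes risk. With prior probability $1-o(1)$, the class sizes change by at most $n^{2/3}$. Some configuration with this property therefore has risk at least $c$, and it satisfies Assumption 4.1.

If $d\to\infty$ and $\rho\to0$, every configuration satisfies Assumption 4.1. Let $\theta\in(0,1)$ maximize $\psi_{aa'}$, and put $y_b=S_{ab}^{1-\theta}S_{a'b}^\theta$. The equation $\psi'_{aa'}(\theta)=0$ gives

$$
\sum_b\nu_bh(y_b,S_{ab})=\sum_b\nu_bh(y_b,S_{a'b})=D .
$$

Take the event that $p$ has exactly $\lfloor d\nu_by_b\rfloor$ neighbors in each class $b$. By Stirling's formula for binomial probabilities, it has probability $\exp\{-(D+o(1))d\}$ under both hypotheses, uniformly in the revealed classes. The Bayes risk is thus at least $cd^{-1}\exp\{-(D+o(1))d\}$, and some configuration has at least this risk. ∎

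## References

Abbe, E. and Sandon, C. (2015). "Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms." arXiv:1503.00609.

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. (2008). "Mixed membership stochastic blockmodels." *Journal of Machine Learning Research*, 9: 1981–2014.

Barron, A. R. and Cover, T. M. (1991). "Minimum complexity density estimation." *IEEE Transactions on Information Theory*, 37: 1034–1054.

Bickel, P. J. and Chen, A. (2009). "A nonparametric view of network models and Newman–Girvan and other modularities." *Proceedings of the National Academy of Sciences*, 106: 21068–21073.

Cai, T. T. and Li, X. (2015). "Robust and computationally feasible community detection in the presence of arbitrary outlier nodes." *The Annals of Statistics*, 43: 1027–1059.

Cerqueira, A. and Leonardi, F. (2023). "Optimal recovery by maximum and integrated conditional likelihood in the general stochastic block model." arXiv:2311.10153.

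Huang, W., Liu, Y., and Chen, Y. (2020). "Mixed membership stochastic blockmodels for heterogeneous networks." *Bayesian Analysis*, 15: 711–736.

Ke, Z. T. and Wang, J. (2022). "Optimal network membership estimation under severe degree heterogeneity." arXiv:2204.12087.

Le Cam, L. (1960). "An approximation theorem for the Poisson binomial distribution." *Pacific Journal of Mathematics*, 10: 1181–1197.

Liu, A. and Moitra, A. (2022). "Minimax rates for robust community detection." arXiv:2207.11903.

Liu, B., Wang, J., and Yue, M.-C. (2026). "Optimal community recovery by spectrally initialized variational EM in general stochastic block models." arXiv:2610.04376.

Mao, X., Sarkar, P., and Chakrabarti, D. (2021). "Estimating mixed memberships with sharp eigenvector deviations." *Journal of the American Statistical Association*, 116: 1928–1940.

Park, T. and Arroyo, J. (2026). "Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks." arXiv:2611.17545.

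Peixoto, T. P. (2015). "Model selection and hypothesis testing for large-scale network models with overlapping groups." *Physical Review X*, 5: 011033.

Sengupta, S. and Chen, Y. (2015). "Spectral clustering in heterogeneous networks." *Statistica Sinica*, 25: 1081–1106.

van der Pas, S. L. and van der Vaart, A. W. (2018). "Bayesian community detection." *Bayesian Analysis*, 13: 767–796.

Wang, Y. X. R. and Bickel, P. J. (2017). "Likelihood-based model selection for stochastic block models." *The Annals of Statistics*, 45: 500–528.

Yun, S.-Y. and Proutiere, A. (2016). "Optimal cluster recovery in the labeled stochastic block model." In *Advances in Neural Information Processing Systems*, 29.

Zhang, A. Y. and Zhou, H. H. (2016). "Minimax rates of community detection in stochastic block models." *The Annals of Statistics*, 44: 2252–2280.

Zhao, Y., Levina, E., and Zhu, J. (2012). "Consistency of community detection in networks under degree-corrected stochastic block models." *The Annals of Statistics*, 40: 2266–2292.
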